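# ISLE: Iteratively Smoothed Lfdr Estimation and Its Critical Dimension in Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The STRAW procedure estimates the local sparsity level by smoothing local false discovery rate (Lfdr) statistics once. This estimate is biased toward the global level at every bandwidth. We ask whether the true level is recovered when the estimate is fed back into the Lfdr and the smoothing is repeated until it settles. For positive semidefinite kernels, we prove a finite-sample risk bound for every alternative density, with the variance term given by the number of returns of the kernel's random walk. The bound yields false discovery rate (FDR) and power guarantees. We then find the weak-signal limit for finitely supported kernels and a constant level $\pi$. In dimension three or more it is $(\pi+\gamma)/(1+2\gamma)$, where $\gamma$ is the expected number of returns. In dimension two it is $1/2$, whatever $\pi$ is. In dimension one the mean tends to $1/2$ and the estimate stays random. With the triangular kernel, a wide bandwidth therefore gives accuracy uniformly over signal strengths exactly when the dimension is at least three. A heavy-tailed kernel restores this property in lower dimensions.

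## 1 Introduction

When tests are indexed by voxels, pixels or genomic positions, signals tend to cluster. This structure is summarized by the local sparsity level $\pi_s$, the probability that the hypothesis at location $s$ is non-null. Both spatial Lfdr rules and spatially weighted $p$-values require an estimate of it, although each location supplies only one observation.

Several estimators are available. Cai *et al.* (2022) smooth the indicators of large $p$-values, which estimates a conservative surrogate of $\pi_s$. Tansey *et al.* (2018) compute a local optimum of a penalized likelihood. Huang & Yao (2012) and Deb *et al.* (2022) develop likelihood theory for covariate-dependent mixing proportions. The STRAW procedure of Wang *et al.* (2023) takes a simpler route: it computes Lfdr statistics that ignore location and forms a kernel average of $1-\mathrm{Lfdr}$; see also Gölz *et al.* (2022). Wang *et al.* observe that this estimate is conservative, and their theorems treat $\pi_s$ as known.

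The kernel average suggests its own improvement. One can recompute the Lfdr with the new estimate, smooth again, and continue. The recursion itself is not new. It is a smoothed EM algorithm in the sense of Silverman *et al.* (1990), and similar updates are used in image segmentation (Diplaros *et al.*, 2007) and mixture regression (Young & Hunter, 2010). Crucinio *et al.* (2023) review the theory of smoothed EM. The recursion is also the haploid migration–selection model of population genetics, for which global convergence was posited by Karlin & Campbell (1980) and proved by Campbell (1983). As far as we know, no earlier result determines what its limit estimates.

We answer this question, calling the limit the **I**teratively **S**moothed **L**fdr **E**stimator (ISLE). There are three contributions. First, we bound its risk in finite samples, with no smoothness or shape condition on the alternative density. Second, we determine its behavior for weak signals in every dimension. In dimensions one and two it forgets the true level, however many tests there are. Third, we find the order of its worst-case risk and give a kernel that repairs the failure.

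Section 2 presents the procedure and its finite-sample properties. Section 3 studies weak signals, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Statistical Methods

### 2.1 Problem Formulation

Let $\mathbb S$ be a set of $m$ locations. The pairs $(\theta_s,p_s)$ are independent, with $\theta_s\sim\mathrm{Bernoulli}(\pi_s)$. The $p$-value $p_s$ is uniform if $\theta_s=0$, and has a positive, non-uniform density $f$ if $\theta_s=1$. Put $L_s=f(p_s)$ and

$$
\psi(x,L)=\frac{xL}{1-x+xL},\qquad S(x,L)=\frac{L-1}{1-x+xL}.
$$

Then $\psi(x,L)-x=x(1-x)S(x,L)$. The oracle Lfdr is $1-\psi(\pi_s,L_s)$, and the score $S_s=S(\pi_s,L_s)$ has mean zero. We measure signal strength by

$$
\rho=\frac12\int_0^1\frac{(f-1)^2}{f+1}\in(0,1).
$$

Let $W$ be a symmetric, nonnegative, irreducible matrix of kernel weights with positive diagonal. The Nadaraya–Watson smoother $K_{st}=W_{st}/\sum_uW_{su}$ is a Markov matrix, reversible for the probability vector $\nu_s\propto\sum_uW_{su}$. Write $\langle u,w\rangle=\sum_s\nu_su_sw_s$ and $\|u\|^2=\langle u,u\rangle$. Functions act on vectors coordinatewise, $KL$ means $K\,\mathrm{diag}(L)$, and $r(\cdot)$ is the spectral radius.

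### 2.2 Kernel-Smoothed Lfdr and Its Bias

If the Lfdr is computed from the true $f$ and a global level $\bar\pi\in(0,1)$, the STRAW estimator is $\hat\pi^{(1)}=K\psi(\bar\pi,L)$. Direct integration gives

$$
\mathrm E\,\hat\pi^{(1)}=\bar\pi+\beta(K\pi-\bar\pi),\qquad
\beta=1-\int_0^1\frac{f}{1-\bar\pi+\bar\pi f}\in(0,1).
$$

Since $K$ is a contraction, the bias has norm at least $(1-\beta)\|\pi-\bar\pi\|$ for every kernel and bandwidth.

### 2.3 ISLE Procedure

Let $\hat L_s>0$ be any estimates of $L_s$ computed from the $p$-values.

> **Algorithm 1. The ISLE procedure**
>
> 1. Start from any $x\in(0,1)^{\mathbb S}$ and iterate $x\leftarrow K\psi(x,\hat L)$. Call the limit $\hat\pi$. If $\hat L\equiv1$, set $\hat\pi\equiv1/2$.
> 2. Rank the statistics $1-\psi(\hat\pi_s,\hat L_s)$ in increasing order.
> 3. Reject the first $R$ hypotheses, where $R$ is the largest number for which their average statistic is at most $\alpha$ (zero if there is none).

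The first step is well defined by the following form of Campbell's (1983) theorem.

**Lemma 1.** *If $\hat L\not\equiv1$, the iteration converges to a fixed point $\hat\pi$ that does not depend on the starting point. It is identically $0$ if $r(K\hat L)\le1$, is identically $1$ if $r(K\hat L^{-1})\le1$, and otherwise lies in $(0,1)^{\mathbb S}$.*

### 2.4 Finite-Sample Properties

We use two assumptions.

**(A1)** For some $\xi>0$, $\pi_s\in[\xi,1-\xi]$ for all $s$.

**(A2)** The matrix $W$ is positive semidefinite.

**Remark 1.** Condition (A1) also appears in the proofs of Wang *et al.* (2023). Condition (A2) holds for the untruncated Gaussian kernel and the product triangular kernel on any set of locations.

Let $X_0,X_1,\dots$ be the stationary Markov chain with transition matrix $K$. Let $N$ be independent of it, with $\Pr(N=j)=\rho(1-\rho)^{j-1}$ for $j\ge1$. Define

$$
\mathcal V=\mathrm E\,\#\{1\le j\le N:X_j=X_0\},\qquad
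\mathcal B=\tfrac12\mathrm E(\pi_{X_N}-\pi_{X_0})^2 .
$$

**Theorem 1.** *Under (A1) and (A2), $\mathrm E\|\hat\pi-\pi\|^2\le C\mathcal E$, where $C$ depends only on $\xi$ and*

$$
\mathcal E=\mathcal V+\mathcal B+\rho^{-2}\,\mathrm E\Big\|\frac{\hat L}{1+\hat L}-\frac{L}{1+L}\Big\|^2 .
$$

**Corollary 1.** *Assume (A1) and (A2), and fix $\delta\in(0,\alpha)$ and $r_0\ge1$. Let $R^*$ be the number of rejections when Steps 2 and 3 use the oracle Lfdr at level $\alpha-\delta$. Then*

$$
\mathrm{FDR}\le\alpha+\delta+\Delta\quad\text{and}\quad\Pr(R\ge R^*)\ge1-\Delta,
$$

*where $\Delta=\Pr(R^*<r_0)+C\mathcal E/(\delta^2r_0\min_s\nu_s)$.*

**Remark 2.** Take $\mathbb S=(\mathbb Z/n\mathbb Z)^d$, $\hat L=L$, and the triangular kernel

$$
\kappa_h(t)=\prod_{i=1}^d\frac{(h-|t_i|)_+}{h^2},\qquad h=2,3,\dots
$$

Each factor of its Fourier transform lies between $0$ and $(1+ch^2\omega_i^2)^{-1}$. Hence $(K^j)_{ss}\le C(h^{-d}j^{-d/2}+m^{-1})$, and

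$$
\mathcal V\le\frac{C}{m\rho}+\frac{C}{h^d}\times
\begin{cases}\rho^{-1/2},&d=1,\\ \log(e/\rho),&d=2,\\ 1,&d\ge3.\end{cases}\tag{1}
$$

If $\pi_s$ is a Lipschitz function of $s/n$, then $\mathcal B\le Ch^2/(n^2\rho)$. For fixed $f$ and $h\asymp n^{2/(2+d)}$, the risk is $O(m^{-2/(2+d)})$. This is the usual rate for Lipschitz regression on the unobserved states $\theta_s$.

## 3 Weak-Signal Studies

The bound (1) deteriorates as $\rho\to0$ when $d\le2$, even on an arbitrarily large lattice. This section shows that the estimator does too.

### 3.1 Limits in One-, Two- and Higher-Dimensional Settings

**(A3)** $\mathbb S=(\mathbb Z/n\mathbb Z)^d$, $\pi_s\equiv\pi\in(0,1)$, $\hat L=L$, and $K_{st}=\kappa(t-s)$. Here $\kappa$ is a fixed symmetric, finitely supported probability mass function on $\mathbb Z^d$, positive at the origin and at the unit vectors.

**(A4)** The density $f$ runs through a sequence along which $\epsilon^2=\mathrm{Var}(S_s)\to0$ and $\mathrm E\exp\{|\log L_s|/(C_0\epsilon)\}\le2$ for a fixed $C_0$.

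**Remark 3.** Condition (A3) allows the truncated Gaussian and Epanechnikov kernels of Wang *et al.* (2023). Condition (A4) holds for one- and two-sided tests of a Gaussian shift $\mu\to0$. It also holds for $f(p)=(1-k)p^{-k}$ with $k\to0$.

Let $\gamma=\sum_{j\ge1}\kappa^{*j}(0)$ be the expected number of returns of the walk on $\mathbb Z^d$. It is finite exactly when $d\ge3$.

**Theorem 2.** *Assume (A3) and (A4). There are integers $n_0(f)$ such that the following hold at each location as $\epsilon\to0$ with $n\ge n_0(f)$.*

1. *If $d\ge3$, then $\hat\pi_s\to\dfrac{\pi+\gamma}{1+2\gamma}$ in mean square.*
2. *If $d=2$, then $\hat\pi_s\to1/2$ in mean square.*
3. *If $d=1$, then $\mathrm E\hat\pi_s\to1/2$ and $\liminf\mathrm{Var}(\hat\pi_s)\ge10^{-4}$.*

**Remark 4.** Informally, each return of the walk feeds an observation back into its own prior. Each return acts like one null and one non-null pseudo-observation, and infinitely many returns swamp the data.

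### 3.2 Worst-Case Risk and the Choice of Kernel

For constant $\pi\in(0,1)$ and $\hat L=L$, define

$$
\mathcal W(\kappa)=\sup_f\ \limsup_{n\to\infty}\ \mathrm E(\hat\pi_s-\pi)^2 ,
$$

where $\kappa$ is wrapped around the torus. For $h\ge1$, let $\kappa_h^\dagger$ have characteristic function $\exp[-\{h^2\sum_i(1-\cos\omega_i)\}^{1/4}]$. This is the heavy-tailed law of a continuous-time simple random walk at an independent $1/4$-stable time.

**Corollary 2.** *With constants depending only on $\pi$ and $d$:*

1. *$\mathcal W(\kappa_h)\asymp h^{-d}$ if $d\ge3$.*
2. *$\mathcal W(\kappa)\ge(\pi-1/2)^2$ for every kernel in (A3) if $d\le2$.*
3. *$\mathcal W(\kappa_h^\dagger)\le Ch^{-d}$ for every $d\ge1$.*

The order $h^{-d}$ is also the risk of smoothing the true states with the same kernel.

## 4 Discussion

Iterating the smoothed Lfdr removes the bias of a single pass, but it reuses each observation. For weak signals, the cost of this reuse is governed by the returns of the kernel's random walk. A compactly supported kernel is adequate for volume images, while lines and planes need heavier tails for a guarantee that is uniform in $f$.

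The results have limits. They assume independent tests, and the constant in Theorem 1 grows as $\xi\to0$. That theorem accounts for error in $\hat L$ but does not construct $\hat L$. Theorem 2 gives no rate, and we expect the drift to $1/2$ in dimension two to be logarithmically slow. We have not identified a limit law in dimension one, and we report no numerical experiments.

## Appendix

### A.1 Proof of Lemma 1

We include a short proof for completeness, writing $L$ for $\hat L$. Let $T(x)=Ky$ with $y=\psi(x,L)$. In log-odds coordinates, $T$ has Jacobian

$$
J_{st}=\frac{K_{st}\,y_t(1-y_t)}{(Ky)_s\{1-(Ky)_s\}} .
$$

By Jensen's inequality the row sums are at most $1$, and one is smaller unless $y$ is constant. Thus $T$ is increasing, and it is nonexpansive in the supremum norm of the log-odds.

At an interior fixed point $y$ is nonconstant, because $L\not\equiv1$. Irreducibility then gives $r(J)<1$. The basin of this point is open by local attraction and closed by nonexpansiveness, so it is all of $(0,1)^{\mathbb S}$.

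Suppose both spectral radii exceed $1$, with Perron vectors $u$ and $u'$. For small $t>0$, we have $T(tu)\ge tu$ and $T(1-tu')\le1-tu'$. The orbit of $tu$ therefore increases to an interior fixed point.

Suppose $r(KL)\le1$. The odds $o(x)=x/(1-x)$ satisfy $o(Tx)\le KL\,o(x)$, strictly in some coordinate unless $y$ is constant. Multiplying by a left Perron vector excludes an interior fixed point. An orbit whose initial odds are a multiple of the right Perron vector decreases to a fixed point, which is $0$ by irreducibility. Such orbits dominate every interior orbit. The case $r(KL^{-1})\le1$ is symmetric. ∎

### A.2 Proof of Theorem 1

Constants depend only on $\xi$. Put $x=\hat\pi$, $y=\psi(x,\hat L)$, $\tilde S=S(x,\hat L)$ and $\hat S=S(\pi,\hat L)$. Since $\xi(1+L)\le1-\pi_s+\pi_sL\le1+L$, we have

$$
|S_s|\le1/\xi,\qquad 2\rho\le\mathrm ES_s^2\le2\rho/\xi,\qquad
|\hat S-S|\le\xi^{-2}\Big|\frac{\hat L}{1+\hat L}-\frac L{1+L}\Big|.\tag{A.1}
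$$

By (A2), $K$ is self-adjoint with spectrum in $[0,1]$. On its range, define the nonnegative form $\mathcal R(u,w)=\langle u,(K^+-I)w\rangle$, where $K^+$ is the pseudoinverse. Write $\mathcal R(u)=\mathcal R(u,u)$.

**Step 1: Consequences of the fixed-point equation.** Let $D_1=\mathrm{diag}\{1+(1-x)\tilde S\}$ and $D_0=\mathrm{diag}(1-x\tilde S)$. Both have positive diagonal entries, and

$$
KD_1x=x,\qquad KD_0(1-x)=1-x .
$$

Hence $r(KD_i)=1$ when $x$ is interior. If $x\equiv0$, then $(D_0,D_1)=(I,\hat L)$. If $x\equiv1$, then $(D_0,D_1)=(\hat L^{-1},I)$. By Lemma 1, $r(KD_i)\le1$ in all cases, so $K^{1/2}D_iK^{1/2}\preceq I$. For $u$ in the range of $K$, this and $x=Ky$ give

$$
\langle u,(D_i-I)u\rangle\le\mathcal R(u),\qquad
\langle u,x(1-x)\tilde S\rangle=\langle u,y-x\rangle=\mathcal R(u,x).\tag{A.2}
$$

Related spectral inequalities appear in Friedland & Karlin (1975).

**Step 2: Test vectors.** Let $M=\sum_{j\ge1}\rho(1-\rho)^{j-1}K^j$. This is a reversible Markov matrix with the same range as $K$, and

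$$
\mathcal B=\langle\pi,(I-M)\pi\rangle,\qquad \rho\mathcal V=\sum_s\nu_sM_{ss}.
$$

Diagonalizing $K$ shows that, for all $w$ and for $q$ in its range,

$$
\mathcal R(Mw)+\rho\|Mw-w\|^2=\rho\langle w,(I-M)w\rangle,\qquad
\mathcal R(q)+\rho\|q\|^2=\rho\langle q,M^+q\rangle.\tag{A.3}
$$

Set

$$
b=M\pi,\quad u_1=M\sqrt\pi,\quad u_0=M\sqrt{1-\pi},\quad
\tilde\pi=\frac{u_1^2}{u_0^2+u_1^2},\quad e=|b-\pi|+|\tilde\pi-\pi| .
$$

Then $b,\tilde\pi\in[\xi,1-\xi]^{\mathbb S}$, $u_0+u_1\ge1$, and $1/2\le u_0^2+u_1^2\le1$.

We have $\langle w,(I-M)w\rangle=\frac12\sum_{s,t}\nu_sM_{st}(w_s-w_t)^2$. The square root is Lipschitz on $[\xi,1]$, and $\tilde\pi$ is Lipschitz in $(u_0,u_1)$ where $u_0+u_1\ge1$. Therefore (A.3) gives

$$
\mathcal R(b)+\mathcal R(u_0)+\mathcal R(u_1)+\rho\|e\|^2\le C\rho\mathcal B .
$$

Let $q=x-b$ and

$$
F(x)=u_0^2x-u_1^2(1-x)+(x-b)x(1-x).
$$

Apply (A.2) to $u_0$, $u_1$ and $q$, and use $\mathcal R(q,x)\ge\frac12\mathcal R(q)-\frac12\mathcal R(b)$. This yields

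$$
\langle F(x),\tilde S\rangle\ge\tfrac12\mathcal R(q)-C\rho\mathcal B.\tag{A.4}
$$

**Step 3: Curvature.** We have the identity $\tilde S=\hat S-(x-\pi)\tilde S\hat S$. Moreover, $\tilde S=\tau\hat S$, where

$$
\tau=\frac{1-\pi+\pi\hat L}{1-x+x\hat L}\ge\xi .
$$

At each location, $F(x)=a(x-c)$ for some $a\in[1/2,5/4]$ and some $c$ between $b$ and $\tilde\pi$. Both $c$ and $\pi$ are within $e$ of $b$, so $(x-c)(x-\pi)\ge q^2/2-3e^2$. If this product is negative, then $x\in[\xi,1-\xi]$, $\tau\le1/\xi$ and $|q|\le e$. For either sign,

$$
F(x)(x-\pi)\tilde S\hat S\ge\hat S^2(\xi q^2/4-Ce^2).
$$

Substituting in (A.4),

$$
\tfrac12\mathcal R(q)+\tfrac\xi4\langle q^2,\hat S^2\rangle
\le\langle F(x),\hat S\rangle+C\langle e^2,\hat S^2\rangle+C\rho\mathcal B .
$$

To replace $\hat S$ by $S$, use $S^2/2-(\hat S-S)^2\le\hat S^2\le2S^2+2(\hat S-S)^2$. Since $|F(x)|\le\frac54(|q|+e)$, we also have

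$$
\langle F(x),\hat S-S\rangle\le\tfrac{\xi\rho}8\|q\|^2+\rho\|e\|^2+C\rho^{-1}\|\hat S-S\|^2 .
$$

Define

$$
P(q)=\tfrac{\xi\rho}{16}\langle q,M^+q\rangle,\qquad
Z_s(t)=F_s(b_s+t)S_s+\tfrac\xi8t^2(\mathrm ES_s^2-S_s^2).
$$

By (A.1) and (A.3),

$$
2P(q)\le\sum_s\nu_sZ_s(q_s)+C\big\{\langle e^2,S^2\rangle+\rho\mathcal B+\rho^{-1}\|\hat S-S\|^2\big\}.\tag{A.5}
$$

**Step 4: The stochastic term.** The functions $Z_s$ are independent and centered. On $b_s+t\in[0,1]$, they have Lipschitz constants $\Lambda_s=C(|S_s|+\mathrm ES_s^2)$, with $\mathrm E\Lambda_s^2\le C\rho$.

We use the contraction principle with an offset (Meir & Zhang, 2003). For independent random signs $\varepsilon_s$, $l_s$-Lipschitz functions $\phi_s$ and any function $P$, it states that

$$
\mathrm E\sup_q\Big\{\sum_s\varepsilon_s\phi_s(q_s)-P(q)\Big\}\le
\mathrm E\sup_q\Big\{\sum_s\varepsilon_sl_sq_s-P(q)\Big\}.
$$

Take the supremum over $q$ in the range of $K$ with $b+q\in[0,1]^{\mathbb S}$. Symmetrize with an independent copy, marked by a prime, and put $\zeta_s=\varepsilon_s(\Lambda_s+\Lambda_s')$. Then

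$$
\mathrm E\sup_q\Big\{\sum_s\nu_sZ_s(q_s)-P(q)\Big\}
\le\mathrm E\sup_q\{\langle\zeta,q\rangle-P(q)\}
\le\frac4{\xi\rho}\mathrm E\langle\zeta,M\zeta\rangle\le C\rho\mathcal V .
$$

Now (A.5) gives $\mathrm EP(q)\le C\rho\mathcal E$. The theorem follows because $P(q)\ge\xi\rho\|q\|^2/16$ and $\|b-\pi\|^2\le\mathcal B$. ∎

### A.3 Proof of Theorem 2

Put $\sigma=\log L$, $y=\psi(\hat\pi,L)$ and $z=\log\{y/(1-y)\}$. All fields below are jointly stationary, and their expectations and $L^p$ norms refer to one location. Constants may depend on $\pi$, $\kappa$ and $C_0$. Note that $S$ is bounded and $|S|\le C|\sigma|$. Define

$$
\Gamma(u,w)_s=\tfrac12\sum_tK_{st}(u_t-u_s)(w_t-w_s),\qquad
|\nabla u|_s=\max_{t:K_{st}>0}|u_t-u_s| .
$$

With $\Gamma(u)=\Gamma(u,u)$, we have $\Gamma(u)\asymp|\nabla u|^2$ and $\mathrm E[u(I-K)w]=\mathrm E\Gamma(u,w)$.

Integrals are taken over frequencies, with normalized measure, and $1-\hat\kappa(\omega)\asymp|\omega|^2$. On the finite lattice they stand for Riemann sums. We choose $n_0(f)$ so large that the relative error of each sum used below tends to zero, uniformly for $\lambda\in[\epsilon^2,1]$.

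**Step 1: The fixed point is interior.** If $r(KL)\le1$, symmetry gives $\sum_{s,t}L_sK_{st}L_t\le\sum_sL_s$. For fixed small $\epsilon$, divide by $m$ and let $n\to\infty$. The left side converges in probability to at least $(\mathrm EL)^2$, and the right side to $\mathrm EL=1-\pi+\pi\int_0^1f^2>1$. The event therefore has vanishing probability. The same argument applies to $1/L$, whose mean is $\pi+(1-\pi)\int_0^1f^{-1}>1$.

We may thus assume that $\hat\pi$ is interior outside an event of probability at most $e^{-1/\epsilon}$. On that event, redefine $y\equiv1/2$. Elsewhere $|\hat\pi-y|\le|\sigma|/4$, so it suffices to prove the theorem for $y$.

**Step 2: The gradient is small.** Call a variable $U$ *small* if each of its moments is bounded and $\Pr(|U|>t)=O(\epsilon^A)$ for all $t,A>0$. If $U$ is small and $V$ has bounded moments, then $\mathrm E|UV|=o(\mathrm E|V|+\epsilon^2)$. We claim that $|\nabla z|$ is small.

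For $u=y$ and $u=1-y$, the fixed-point equation gives $|\log(Ku/u)|\le|\sigma|$. In particular, $K_{st}u_t\le e^{|\sigma_s|}u_s$. Hence $|z_t-z_s|\le C(1+|\sigma_s|+|\sigma_t|)$ whenever $K_{st}>0$, which bounds the moments.

For each $t>0$ there is a $j$ with the following property: a positive function with $|\log(Ku/u)|\le1/j$ on the ball of radius $j$ satisfies $|\nabla\log u|_0\le t$. Otherwise, normalize a sequence of counterexamples by $u_0=1$. The inequality above bounds them at each site, so a subsequence converges to a nonconstant positive solution of $Ku=u$ on $\mathbb Z^d$.

By Choquet & Deny (1960), such a solution is a mixture of exponentials $e^{a\cdot s}$ with $\sum_t\kappa(t)e^{a\cdot t}=1$. Symmetry forces $a=0$, a contradiction. The claim now follows from (A4). Consequently,

$$
\mathrm E|\nabla z|^3=o(\mathrm E\Gamma(z)+\epsilon^2).
$$

**Step 3: An approximate equation.** At an interior fixed point, $\sigma=z-\mathrm{logit}(Ky)$, so $|\sigma|\le|\nabla z|$. Taylor expansion in the differences $z_t-z_s$ gives

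$$
\mathrm{logit}(Ky)=Kz+(1-2y)\big[\Gamma(z)-\tfrac12\{(I-K)z\}^2\big]+O(|\nabla z|^3).
$$

The error is uniform, because $\log(Ky)$ and $\log\{K(1-y)\}$ have bounded third derivatives in $z$. Also, $\sigma=S+(\pi-\frac12)S^2+O(|\sigma|^3)$ and $\{(I-K)z\}^2=S^2+O(|\nabla z|^3)$. Therefore

$$
(I-K)z=S+(y+\pi-1)S^2+(1-2y)\Gamma(z)+\mathrm{rem},\tag{A.6}
$$

where $\mathrm E|\mathrm{rem}|=o(\mathrm E\Gamma(z)+\epsilon^2)$.

For $c\in[0,1]$, let

$$
H_c(y)=y(1-y)+(y-c)(2y-1)=(y-c)^2+c(1-c).
$$

Multiply (A.6) by $y-c$ and use $\Gamma(y,z)=y(1-y)\Gamma(z)+O(|\nabla z|^3)$. We obtain

$$
\mathrm E[H_c(y)\Gamma(z)]=\mathrm E[yS]+\mathrm E[(y-c)(y+\pi-1)S^2]+o(\mathrm E\Gamma(z)+\epsilon^2).\tag{A.7}
$$

**Step 4: A corrector.** For $\lambda>0$, let $\chi=(\lambda+I-K)^{-1}S$. This device is standard in stochastic homogenization (Papanicolaou & Varadhan, 1981). A related Green-function correction for linear equations appears in Bal (2010). We have

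$$
\mathrm E\chi^2=\epsilon^2\!\int\frac1{(\lambda+1-\hat\kappa)^2},\qquad
\mathrm E\Gamma(\chi)=\epsilon^2G,\qquad G=\int\frac{1-\hat\kappa}{(\lambda+1-\hat\kappa)^2}.
$$

The largest coefficient of $\chi_0$, as a linear form in $S$, is the coefficient $g_0=\int(\lambda+1-\hat\kappa)^{-1}$ of $S_0$. For any stationary $u$,

$$
\mathrm E[uS]=\mathrm E\Gamma(u,\chi)+\lambda\,\mathrm E[u\chi].\tag{A.8}
$$

Since $H_{1/2}\ge1/4$, $\Gamma(y)\le\Gamma(z)/16$ and $\mathrm E\chi=0$, equations (A.7) and (A.8) imply

$$
(1-o(1))\,\mathrm E\Gamma(z)\le\sqrt{\mathrm E\Gamma(z)\,\mathrm E\Gamma(\chi)}+4\lambda\|\chi\|_2\,\mathrm{sd}(y)+C\epsilon^2.\tag{A.9}
$$

#### Case $d\ge2$

Put $\ell=\log(1/\epsilon)$, $\lambda=\epsilon^2\ell^{3/2}$ and $\eta=\epsilon^2G$. For $d=2$, the integrals give $G\asymp\ell$ and $\mathrm E\chi^2\asymp\ell^{-3/2}$. For $d\ge3$, they give $G\to1+\gamma$ and $\mathrm E\chi^2=O(\epsilon)$. In both cases $g_0=O(\ell)$ and $\lambda\|\chi\|_2=o(\eta)$, so (A.9) gives $\mathrm E\Gamma(z)=O(\eta)$. By Bernstein's inequality,

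$$
\Pr(|\chi|>t)\le2\exp\big[-c\min\{t^2\ell^{3/2},\,t/(\epsilon\ell)\}\big],
$$

so $\chi$ is small. Below, $H$ is a function on $[0,1]$ whose supremum and Lipschitz constant stay bounded.

**Step 5: Orthogonality.** Let $w=z-\chi$. By (A.6), $\mathrm E|(I-K)w|=O(\eta)$. Hence

$$
\mathrm E\Gamma(\chi H(y),w)=\mathrm E[\chi H(y)(I-K)w]=o(\eta).
$$

The difference between $\Gamma(\chi H(y),w)_s$ and $H(y_s)\Gamma(\chi,w)_s$ is at most $C|\nabla z|_s|\nabla w|_s\max_{t:K_{st}>0}|\chi_t|$. Its expectation is $o(\eta)$. Thus

$$
\mathrm E[H(y)\Gamma(\chi,w)]=o(\eta).\tag{A.10}
$$

**Step 6: Decoupling.** For $V=S^2/\epsilon^2$ and for $V=\Gamma(\chi)/\eta$, we claim that

$$
\mathrm E[H(y)V]=\mathrm EH(y)+o(1).\tag{A.11}
$$

Both fields have mean $1$ and bounded variance. On a box of side $b=\lceil1/(\epsilon\ell)\rceil$ containing $0$, we have $\|y_s-y_0\|_2\le Cb\sqrt\eta\to0$. Averaging $\mathrm E[H(y_s)V_s]$ over the box, it suffices to show that the box average of $V$ has vanishing variance. This is immediate for $S^2/\epsilon^2$.

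The other field is a finite combination of squares of linear processes

$$
U_s=(\chi_{s+t}-\chi_s)/\sqrt\eta=\sum_jc_{s-j}S_j/\epsilon,\qquad\sum_jc_j^2\le C .
$$

If $v$ is the covariance function of $U$, then

$$
\mathrm{Cov}(U_0^2,U_s^2)\le2v(s)^2+C\sum_jc_j^2c_{j+s}^2 .
$$

The last term contributes $O(b^{-d})$ to the variance of the average.

The spectral density of $U$ is at most $C/\{G(\lambda+|\omega|^2)\}$. Split $v=v_1+v_2$ according to whether $|\omega|\le1/b$. Then $\sup|v_1|$ is $O(\log\ell/\ell)$ for $d=2$ and $O(1/b)$ for $d\ge3$. Parseval's identity gives $b^{-d}\sum_sv_2(s)^2\le Cb^{2-d}G^{-2}\to0$. This proves (A.11).

**Step 7: The limit.** Take $c=(\pi+G-1)/(2G-1)$, which lies in $[0,1]$ for small $\epsilon$. Since $H_c\ge0$ and $\Gamma(z)\ge\Gamma(\chi)+2\Gamma(\chi,w)$, equations (A.10) and (A.11) give

$$
\mathrm E[H_c(y)\Gamma(z)]\ge\eta\,\mathrm EH_c(y)-o(\eta).
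$$

Together with (A.8), they also give

$$
\mathrm E[yS]=\mathrm E[y(1-y)\Gamma(z,\chi)]+o(\eta)=\eta\,\mathrm E[y(1-y)]+o(\eta).
$$

Insert these in (A.7), apply (A.11) to $S^2$, and divide by $\epsilon^2$:

$$
\mathrm E\big[(y-c)\{G(2y-1)-(y+\pi-1)\}\big]\le o(G).
$$

The left side equals $(2G-1)\,\mathrm E(y-c)^2$, so $\mathrm E(y-c)^2\to0$. Finally, $c$ tends to $(\pi+\gamma)/(1+2\gamma)$ for $d\ge3$ and to $1/2$ for $d=2$.

#### Case $d=1$

Let $D=\frac12\sum_tt^2\kappa(t)$ and $\lambda_1=\{\epsilon^2/(4\sqrt D)\}^{2/3}$, so that $\epsilon^2=o(\lambda_1)$. For $\lambda=a\lambda_1$ with fixed $a\ge1$, the expansion $1-\hat\kappa\sim D\omega^2$ gives

$$
\mathrm E\chi^2\to a^{-3/2},\qquad
\mathrm E\Gamma(\chi)\sim a^{-1/2}\lambda_1,\qquad
g_0\epsilon^2\sim2a^{-1/2}\lambda_1 .
$$

In particular $g_0\epsilon\to0$, so Lyapunov's theorem gives $a^{3/4}\chi\Rightarrow N(0,1)$. By (A.9), the number $\tau=\{\mathrm E\Gamma(z)/\lambda_1\}^{1/2}$ stays bounded.

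**Step 8: The variance.** Take $a=1$ and multiply (A.6) by $\sin\chi$. By Cauchy–Schwarz,

$$
\mathrm E[S\sin\chi]\le\lambda_1\{\tau+\tau^2+o(1)\}.
$$

Write $\chi_0=\chi'+g_0S_0$, where $\chi'$ is independent of $S_0$. Since $\cos u\ge1-u^2/2$,

$$
\mathrm E[S\sin\chi]=g_0\epsilon^2\{\mathrm E\cos\chi'+O(g_0\epsilon)\}\ge\lambda_1\{1-o(1)\}.
$$

Hence $\tau\ge0.6$ eventually. With $a=81$, (A.9) reads $\tau^2\le\tau/3+12\,\mathrm{sd}(y)+o(1)$. Therefore $\liminf\mathrm{sd}(y)\ge0.16/12>10^{-2}$.

**Step 9: A reflected copy.** Cut the circle into arcs with lengths in $[B,2B]$, where $B=\lceil\epsilon^{-1/6}\rceil$. Independently on each arc, couple the data with a second copy, marked by primes, so that the two score sums are antithetic. Then rotate the whole configuration uniformly, which makes the pair stationary.

The standardized sums converge to $N(0,1)$ together with their second moments. Thus the sum of $\zeta=S+S'$ over an arc has second moment $o(B\epsilon^2)$. We claim that every bounded stationary field $\Theta$ with $\mathrm E\Gamma(\Theta)=O(\lambda_1)$ satisfies

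$$
\mathrm E[\zeta\Theta]=o(\lambda_1).\tag{A.12}
$$

Let $\zeta^\circ$ be the field of arc averages of $\zeta$. The Poincaré inequality on each arc gives

$$
|\mathrm E[(\zeta-\zeta^\circ)\Theta]|\le C\epsilon B\sqrt{\lambda_1}=o(\lambda_1).
$$

The covariances of $\zeta^\circ$ are $o(\epsilon^2/B)$ and vanish beyond distance $2B$, so its spectral density is uniformly $o(\epsilon^2)$. Hence $\chi^\circ=(\lambda_1+I-K)^{-1}\zeta^\circ$ satisfies $\|\chi^\circ\|_2=o(1)$ and $\mathrm E\Gamma(\chi^\circ)=o(\lambda_1)$. Identity (A.8), applied to $\zeta^\circ$, completes the proof of (A.12).

Put $\bar z=-z'$ and $\bar y=1-y'$. Subtracting the two versions of (A.6) gives, up to $o(\lambda_1)$ in $L^1$,

$$
(I-K)(z-\bar z)-(1-2y)\Gamma(z)+(1-2\bar y)\Gamma(\bar z)=\zeta.\tag{A.13}
$$

Let

$$
A=y(1-\bar y),\quad \bar A=\bar y(1-y),\quad \delta=y-\bar y=A-\bar A,\quad \Theta=A^2-\bar A^2 .
$$

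This test function is modeled on that of Brezis & Oswald (1986). Its derivatives are

$$
\partial_z\Theta=2(1-y)A^2+2y\bar A^2,\qquad
\partial_{\bar z}\Theta=-2\bar yA^2-2(1-\bar y)\bar A^2 .
$$

Multiply (A.13) by $\Theta$ and use (A.12). The chain rule holds up to the cubic errors controlled in Step 2, so

$$
\mathrm E\big[(A^2+\bar A^2-\delta\Theta)\,\Gamma(z-\bar z)+\delta\Theta\,\{\Gamma(z)+\Gamma(\bar z)\}\big]=o(\lambda_1).
$$

Since $\delta\Theta=\delta^2(A+\bar A)$ lies between $|\delta|^3$ and $A^2+\bar A^2$,

$$
\mathrm E[|\delta|^3\Gamma(z)]=o(\lambda_1).\tag{A.14}
$$

**Step 10: The mean.** Fix $a\ge1$ and let $\Phi=\delta^4\tanh\chi$. Its increments are

$$
\Phi_t-\Phi_s=\delta_s^4(\tanh\chi_t-\tanh\chi_s)+(\delta_t^4-\delta_s^4)\tanh\chi_t .\tag{A.15}
$$

Thus $|\nabla\Phi|\le C|\delta|^3(|\nabla\chi|+|\nabla\delta|)+C|\nabla\delta|^2$. Multiplying (A.6) by $\Phi$, and using Cauchy–Schwarz, (A.14) and Step 2, gives $\mathrm E[\Phi S]=o(\lambda_1)$.

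The first term of (A.15) contributes nonnegatively to $\Gamma(\Phi,\chi)$. So (A.8) also gives

$$
\mathrm E[\Phi S]\ge a\lambda_1\mathrm E[\delta^4\chi\tanh\chi]-C\|\chi\|_4\|\nabla\chi\|_4\|\nabla\delta\|_2 .
$$

For linear forms in $S$, the $L^4$ and $L^2$ norms are comparable. The last term is therefore eventually at most $C\lambda_1/a$, with $C$ independent of $a$. Hence $\limsup\mathrm E[\delta^4\chi\tanh\chi]\le Ca^{-2}$.

For $t\in(0,1)$, split according to whether $a^{3/4}|\chi|\le t$. The normal limit and Markov's inequality give

$$
\limsup\Pr(|\delta|>t)\le t+Ct^{-6}a^{-1/2}.
$$

Letting $a\to\infty$ shows that $\delta\to0$ in probability. Since $\delta$ is bounded and $\mathrm E\delta=2\mathrm Ey-1$, we conclude that $\mathrm Ey\to1/2$. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** We have

$$
|\psi(\hat\pi,\hat L)-\psi(\pi,L)|\le|\hat\pi-\pi|/\xi+|\hat S-S| .
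$$

By Theorem 1 and (A.1), the sum $U$ of squared Lfdr errors satisfies $\mathrm EU\le C\mathcal E/\min_s\nu_s$. With probability at least $1-\Delta$, both $U\le\delta^2r_0$ and $R^*\ge r_0$.

On this event, the estimated and oracle averages differ by at most $\delta$ over every set of at least $r_0$ locations. Applied to the oracle's rejections, this gives $R\ge R^*$. Applied to the ISLE rejections, it bounds their average oracle Lfdr by $\alpha+\delta$. The FDR is the expectation of this average. ∎

**Proof of Corollary 2.** Part 2 follows from Theorem 2 with Gaussian alternatives.

For the upper bounds, $\mathcal B=0$, and dominated convergence gives $\limsup_n\mathcal V\le\gamma$ for each $f$. By Remark 2, $\gamma\le Ch^{-d}$ for $\kappa_h$ when $d\ge3$. The kernel $\kappa_h^\dagger$ has a positive Fourier transform, and in every dimension

$$
\gamma=\int\frac{\hat\kappa_h^\dagger}{1-\hat\kappa_h^\dagger}
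\le\int\frac1{\exp(c|h\omega|^{1/2})-1}\le Ch^{-d}.
$$

Theorem 1 now applies to both kernels.

For the lower bound in part 1, $r(KD_i)\le1$ implies $\kappa_h(0)(D_i)_{ss}\le1$. Hence $y_s\le L_s/\kappa_h(0)$ and $1-y_s\le1/\{\kappa_h(0)L_s\}$. For a Gaussian shift $\mu\to\infty$, it follows that $y_s-\theta_s\to0$ in mean square, uniformly in $n$. The risk then tends to $\pi(1-\pi)\sum_t\kappa_h(t)^2\ge\pi(1-\pi)(2h)^{-d}$. ∎
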